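# The exact accuracy of a Count Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Count Sketch estimates all $m$ coordinates of a frequency vector to within $\varepsilon$ times the Euclidean norm of the vector with its $k$ largest entries removed. We show that, in two regimes, the least $\varepsilon$ that a linear sketch with $M$ counters can achieve on real vectors is
$$(1+o(1))\;m^{k/M}\,\frac{\sqrt{\ln m}+\sqrt{\ln M}}{\sqrt{2M}}.$$
When $(k+1)\ln m\ll M\ll m$, the unmodified Count Sketch table attains this value, with 4-wise independent hashing and a simple decoder. When $M=\Theta(k\ln m)$ and $1\ll k=m^{o(1)}$, it does so with $o(M)$ auxiliary counters, fully random hashing and an exponential-time decoder. For such $k$, the usual guarantee $\varepsilon=1/\sqrt k$ therefore takes $(1.6636\ldots+o(1))\,k\ln m$ counters. The median estimator, with fully random hashing, needs more than $11k\ln m$.

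*Keywords:* Frequent items; Linear sketches; Sharp thresholds

## 1. Introduction

The Count Sketch of Charikar, Chen and Farach-Colton [5] has two parts: a table of counters, and a rule for reading it. Each row of the table offers an estimate of an item's frequency, and the rule takes their median. The authors prefer the median to the mean because it resists collisions with frequent items. We ask how much accuracy the table really holds, how much of it the median recovers, and whether any other linear sketch of the same size holds more.

Let $x\in\mathbb R^m$ be the frequency vector of a stream, or the difference between those of two streams. Let $x_{-k}$ be $x$ with its $k$ entries of largest magnitude set to zero, and let $\sigma=\|x_{-k}\|$, where $\|\cdot\|$ is the Euclidean norm. A *linear sketch with $M$ counters* is a random $M\times m$ real matrix $\Phi$ together with a decoder, which knows $\Phi$. The guarantee behind the algorithms of [5] is the following.

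**AllCounts$(k,\varepsilon)$**

*Given:* The counters $\Phi x$.
*Output:* A vector $\hat x$ with $|\hat x_q-x_q|\le\varepsilon\sigma$ for every item $q$.

All limits are taken as $m\to\infty$, and "w.h.p." means with probability $1-o(1)$, uniformly in $x$. We write
$$L=\ln m,\qquad \varepsilon^*=m^{k/M}\,\frac{\sqrt L+\sqrt{\ln M}}{\sqrt{2M}},$$
and consider two regimes:

- **(A)** $(k+1)L=o(M)$ and $M=o(m)$. Here $m^{k/M}\to1$.
- **(B)** $kL=\Theta(M)$, $k\to\infty$ and $k=m^{o(1)}$. Here $\ln M=o(L)$.

In both regimes $\varepsilon^*$ is a sharp threshold. Slightly below it, every linear sketch fails on some real vector with probability tending to 1. Slightly above it, a Count Sketch with a suitable decoder succeeds w.h.p., without being told $\sigma$. In regime (A), decoding costs no more than computing all the medians, up to a constant factor. In regime (B), we use fully random hashing, a small second table and exhaustive search.

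We also show that, with fully random hashing, the median falls short of the threshold for every shape of table.

Section 2 reviews earlier work, and Section 3 gives the decoder for regime (A). Section 4 proves it optimal. Section 4.1 treats the median, Section 4.2 treats regime (B), and Section 5 lists what remains open.

## 2. Background

The analysis of [5] solves AllCounts with $O((k+\varepsilon^{-2})\log m)$ counters. For $\varepsilon=1/\sqrt k$ and $k\le m^{1-\Omega(1)}$ this order is optimal, by the lower bounds of Do Ba et al. [7], Price and Woodruff [13], and Minton and Price [12]. The error of the median is analyzed more finely in [11,12]. Aamand et al. [1] reduce the weighted error on Zipfian data by discarding small estimates, and Ting [16] studies statistical decoders for Count-Min. We know of no earlier determination of the leading constant for AllCounts.

Sharp constants are known for *support recovery*, where the signal is exactly sparse and independent noise is added to the measurements. The threshold $\sqrt{2\ln m}+\sqrt{2\ln K}$ for locating $K$ nonzero means among $m$ Gaussian observations appears in Butucea et al. [3]. Jin, Kim and Rao [9] treat support recovery as multiple-access coding. Scarlett and Cevher [14] decode by testing every subset of a candidate support, an idea that we use in Section 4.2. In our problem the noise is the rest of an adversarial vector, and the lower bound must hold for every matrix.

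Geometrically decreasing amplitudes occur in the lower bound of [7] and in the codes of Joseph and Barron [10]. The first step of our Lemma 9 is a form of the relation between entropy and dimension for self-similar measures [8]. Catoni [4] showed that a robust mean can have the Gaussian leading constant, and we borrow his influence function.

## 3. Reading the table

A Count Sketch has $t$ rows of $b$ counters. Row $i$ has hash functions $h_i:[m]\to[b]$ and $s_i:[m]\to\{\pm1\}$, and item $q$ contributes $s_i(q)x_q$ to counter $(i,h_i(q))$. The functions are mutually independent, and each is at least 4-wise independent.

For any table $r$, put $r_i[q]=s_i(q)\,r(i,h_i(q))$, and let $\|r\|^2$ be the sum of the squares of its counters. We write $\Phi_q$ for the table of a single occurrence of $q$. To *clip* a number at $D$ is to move it to the nearest point of $[-D,D]$.

### 3.1. Intuition

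Apart from collisions with the top $k$ items, a row estimate has variance at most $\sigma^2/b$. A mean over the rows should therefore have standard deviation $\tau=\sigma/\sqrt M$. We use a few medians to remove the large entries, after which a clipped mean has the tails of a Gaussian with this deviation.

The largest of the $m$ errors is then about $\tau\sqrt{2L}$. But only about $M$ items can exceed $\tau$ in magnitude, and the largest error among those is about $\tau\sqrt{2\ln M}$. So an estimate above $\tau\sqrt{2L}$ can be trusted. An estimate just below that level may belong to an item of value 0, or to one as large as $\tau(\sqrt{2L}+\sqrt{2\ln M})$. For such an item we report the midpoint.

The factor $m^{k/M}$ has a different source. Naming an item takes $L$ nats, and $M$ counters supply that many only if removing the item lowers the remaining energy by a factor $m^{2/M}$. A chain of $k$ items, each just short of this condition, stays hidden and multiplies the energy of the noise by $m^{2k/M}$.

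### 3.2. The algorithm

Fix a small $\eta>0$. Let $tb=M$, with $t/L\to\infty$ and $b/(k+1)\to\infty$. Up to rounding, such shapes exist throughout regime (A).

1. Set aside $O(L)$ rows. From all but one of them, compute the vector $c$ of median estimates. Let $c^{(k)}$ keep its $k$ entries of largest magnitude. In the one remaining row, let $\hat\sigma$ be the norm of the sketch of $x-c^{(k)}$.
2. Let $u_q=\operatorname{sign}(c_q)\max(|c_q|-9\hat\sigma/\sqrt b,\,0)$. On the rows not set aside, form the table $r$ of $z=x-u$.
3. Let $\mu_q$ be the mean of the values $r_i[q]$, each clipped at $(t/L)^{1/4}\hat\sigma/\sqrt b$.
4. Put $d_1=\hat\sigma\sqrt{2L/M}$ and $d_2=\hat\sigma\sqrt{2\ln M/M}$. If $|\mu_q|\le(1+\eta)d_1$, clip $\mu_q$ at $(d_1+d_2)/2$. Output $u_q$ plus the result.

Decoding takes $O(mt)$ operations. Updates to the table are unchanged.

## 4. Analysis

The first lemma collects known facts [5,6,15]. We state it for any dimension, since we use it twice.

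**Lemma 1.** *Let $x\in\mathbb R^U$, with $U\to\infty$ and $b/(k+1)\to\infty$. Step 1, run on $O(\ln U)$ rows, w.h.p. gives $\|c-x\|_\infty\le8\sigma/\sqrt b$ and $\hat\sigma=(1+o(1))\sigma$.*

**Proof.** A row estimate errs by more than $8\sigma/\sqrt b$ with probability at most $k/b+1/64$. Chernoff and union bounds give the first claim.

Whenever $\|c-x\|_\infty\le\gamma$, we have
$$\|x_{-j}\|\le\|x-c^{(j)}\|\le\|x_{-j}\|+3\gamma\sqrt j.\tag{1}$$
For the upper bound, pair each true top-$j$ item that $c^{(j)}$ omits with an item that it wrongly includes. The first exceeds the second in magnitude by at most $2\gamma$, and each included item has error at most $\gamma$.

Thus $\|x-c^{(k)}\|=(1+o(1))\sigma$. The squared norm of a fresh row estimates $\|x-c^{(k)}\|^2$ without bias and with relative variance at most $2/b$. □

Condition on these conclusions. If $\sigma=0$, the output is exact, so assume $\sigma>0$.

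**Lemma 2.** *For every $q$ and $0<\ell\le2L$, with probability at least $1-2e^{-\ell}$,*
$$|\mu_q-z_q|\le\sigma\sqrt{2\ell/M}+o(d_1).$$

**Proof.** Step 2 ensures that $|z_q|\le\min(|x_q|,18\hat\sigma/\sqrt b)$. Hence $\|z\|^2\le\sigma^2+O(k\sigma^2/b)=(1+o(1))\sigma^2$.

The variable $r_i[q]$ has mean $z_q$ and variance at most $\|z\|^2/b$. Its fourth central moment is at most $\|z\|_\infty^2\|z\|^2/b+3\|z\|^4/b^2$, so $\mathbf E\,r_i[q]^4=O(\sigma^4/b^2)$.

Let $D$ be the clipping level of step 3. Clipping does not increase the variance, and it moves the mean by at most
$$\mathbf E\,r_i[q]^4/D^3=O\big((L/t)^{3/4}\sigma/\sqrt b\big)=o(d_1).$$
There are $(1-o(1))t$ independent rows. Bernstein's inequality bounds the deviation of their mean by $(1+o(1))\sigma\sqrt{2\ell/M}+O(D\ell/t)$, and the last term is also $o(d_1)$. □

**Lemma 3.** *W.h.p. every output is within $(1+3\eta)\varepsilon^*\sigma$ of the truth.*

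**Proof.** Call $q$ *big* if $|z_q|>\|z\|/\sqrt M$. At most $M$ items are big, and the others have $|z_q|=o(d_1)$. Apply Lemma 2 to all items with $\ell=L+\sqrt L$, and to the big ones with $\ell=\ln M+\sqrt L$.

An item that is not big has $|\mu_q|\le(1+o(1))d_1$. Step 4 therefore applies to it, and its error is at most $(d_1+d_2)/2+o(d_1)$.

A big item has $|\mu_q-z_q|\le d_2+o(d_1)$, and $d_2\le(d_1+d_2)/2$. If step 4 changes its estimate, then by symmetry we may assume $(d_1+d_2)/2<\mu_q\le(1+\eta)d_1$. Up to $o(d_1)$, the value $z_q$ then lies between $(d_1-d_2)/2$ and $(1+\eta)d_1+d_2$.

In every case the error is at most $(d_1+d_2)/2+(\eta+o(1))d_1$. Finally, $(d_1+d_2)/2=(1+o(1))\varepsilon^*\sigma$. □

We turn to lower bounds. We will choose $x$ at random and bound the success probability uniformly over all fixed matrices and decoders. By averaging, this covers randomized sketches. We may assume that $\Phi$ has exactly $M$ orthonormal rows. The vectors $\beta_q=\sqrt m\,\Phi e_q$ then satisfy
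$$\mathbf E\|\beta_J\|^2=M,\qquad \mathbf E\langle\beta_J,\beta_{J'}\rangle^2=M\tag{2}$$
for independent uniform items $J,J'$.

In both lower bounds, $J_1,J_2,\ldots$ are independent uniform items and $w\sim N(0,I_m/m)$. Thus $G=\sqrt m\,\Phi w$ is standard Gaussian in $\mathbb R^M$. W.h.p., $\|w\|=1+o(1)$ and $\|w\|_\infty=O(\sqrt{L/m})$. We use a standard converse from coding theory (compare [18]).

**Lemma 4.** *Let $J$ be uniform on a finite set $\mathcal J$, let $Y$ have conditional density $p(\cdot|J)$, and let $p$ be any density. A list of at most $N$ elements computed from $Y$ contains $J$ with probability at most*
$$\Pr[\ln p(Y|J)-\ln p(Y)>T]+Ne^T/|\mathcal J|.$$

**Proof.** Outside the first event, $p(y|j)\le e^Tp(y)$. Sum this over the listed $j$, integrate over $y$, and divide by $|\mathcal J|$. □

**Lemma 5.** *In regime (A), a linear sketch with $\varepsilon\le(1-2\eta)\varepsilon^*$ has success probability $o(1)$ on some input.*

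**Proof.** Let $K=\lceil M/L^2+\sqrt{M/L}\rceil$. Then $K\to\infty$, $K=o(M/L)$ and $\sqrt{\ln K}=\sqrt{\ln M}+o(\sqrt L)$. Take
$$x=w+a\sum_{l=1}^Ke_{J_l},\qquad a=(1-\eta)\frac{\sqrt{2L}+\sqrt{2\ln K}}{\sqrt M}.$$
W.h.p. $\sigma\le\|x\|=1+o(1)$, and so $\varepsilon\sigma+\|w\|_\infty<a/2$. Rounding $\hat x/a$ then recovers $\sum_le_{J_l}$ whenever the decoder succeeds. Let $S$ be the event of this recovery. We show that one spike can be weakened without noticeably changing the distribution, and that the weakened spike cannot be found.

Let $\mathcal J=\{q:\|\beta_q\|^2\le M/(1-\eta)\}$. By (2), $|\mathcal J|\ge\eta m$. Write $a=a'+a''$ with $a'=(1-\eta)\sqrt{2\ln K/M}$. For $q\in\mathcal J$,
$$\tfrac12\|a'\beta_q\|^2\le(1-\eta)\ln K,\qquad\tfrac12\|a''\beta_q\|^2\le(1-\eta)L.$$
Define
$$Y_l=\frac m{|\mathcal J|}\,\mathbf 1[J_l\in\mathcal J]\,\exp\big(-a'\langle G,\beta_{J_l}\rangle-\tfrac12\|a'\beta_{J_l}\|^2\big).$$
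This is the density of a law $Q_l$ under which $J_l$ is uniform on $\mathcal J$ and $G$ has mean $-a'\beta_{J_l}$.

Under $Q_l$, given the other spikes, the decoder sees $a''\beta_{J_l}$ in standard Gaussian noise. Given $J_l$, the log-likelihood ratio against pure noise has mean at most $(1-\eta)L$ and variance at most $2L$. Lemma 4 with $T=(1-\eta/2)L$ gives $Q_l(S)=o(1)$.

Let $Y_l'=Y_l\mathbf 1[Y_l\le K^{1-\eta/2}]$. Under $Q_l$, given $J_l$, the variable $\ln Y_l$ has mean at most $(1-\eta)\ln K+\ln(1/\eta)$ and variance at most $2\ln K$. Hence $\mathbf EY_l'=1-o(1)$. Also $\mathbf E(Y_l')^2\le K^{1-\eta/2}$.

For $l\ne j$, put $X=(a')^2\langle\beta_{J_l},\beta_{J_j}\rangle$. Given the spikes, the product of the exponentials in $Y_l$ and $Y_j$ has mean $e^X$. By (2), $\Pr[|X|>1/\ln K]\le4\ln^4K/M$. On that event we use $Y_l'\le K^{1-\eta/2}$ and the bound $1/\eta$ on the conditional mean of $Y_j$. Therefore
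$$\mathbf EY_l'Y_j'\le e^{1/\ln K}+\frac{4K^{1-\eta/2}\ln^4K}{\eta M}=1+o(1).$$
So $K^{-1}\sum_lY_l'\to1$ in mean square, and $\Pr[S]\le K^{-1}\sum_lQ_l(S)+o(1)=o(1)$. □

Lemmas 3 and 5, with $\eta$ rescaled, give our first theorem.

**Theorem 1.** *Fix $\eta>0$ and assume regime (A). A Count Sketch with $tb=M$, $t/L\to\infty$, $b/(k+1)\to\infty$ and 4-wise independent hashing solves AllCounts$(k,(1+\eta)\varepsilon^*)$ w.h.p., with decoding time $O(mt)$. Every linear sketch with $M$ counters fails AllCounts$(k,(1-\eta)\varepsilon^*)$ on some real vector with probability $1-o(1)$.*

### 4.1. Analysis of the median

The median is defeated by items that never occur.

**Theorem 2.** *Let $\varepsilon<1$, $k+\varepsilon^{-2}\to\infty$ and $k+\varepsilon^{-2}\le m/2$. Suppose that the hash functions are fully random and $tb\le5.5(k+\varepsilon^{-2})L$. Then on some stream the median estimates fail AllCounts$(k,\varepsilon)$ with probability $1-o(1)$.*

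**Proof.** Let $K$ be the largest odd integer below $\varepsilon^{-2}$. Give $K$ items frequency 1, and give $k$ others the frequencies $(K+1)2^j$, $1\le j\le k$. Then $\varepsilon\sigma<1$. A counter containing one of the $k$ large items is nonzero, and every row has a nonzero counter.

An absent item is estimated wrongly if more than half of its row estimates are positive. Given the table, this happens independently for at least $m/2$ items, each with the same probability $\pi$. It suffices to show that $\pi\ge m^{-0.99}$ w.h.p.

Put $N=k+K$ and $\Lambda=N/b$, so that $t\le(5.5+o(1))\Lambda L$. Let $\zeta_i$ be the fraction of zero counters in row $i$. It is zero if $b=1$. Otherwise Fourier inversion gives
$$\mathbf E\zeta_i=\Big(1-\frac1b\Big)^k\int_0^{2\pi}\Big(1-\frac{1-\cos\phi}b\Big)^K\frac{d\phi}{2\pi}\le e^{-\Lambda}I_0(\Lambda),$$
where $I_0$ is the modified Bessel function. Since $\big(4^{-j}\binom{2j}j\big)^2\le1/(2j+1)$,
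$$I_0(\Lambda)^2=\sum_j\Big(4^{-j}\binom{2j}j\Big)^2\frac{(2\Lambda)^{2j}}{(2j)!}\le\frac{\sinh2\Lambda}{2\Lambda}.$$
Thus $\mathbf E\zeta_i\le\zeta$, where $\zeta^2=s/(4\Lambda)$ and $s=1-e^{-4\Lambda}$. The logarithmic mean lies between the geometric and arithmetic means. This gives $\zeta^2\le1-s/2$ and
$$-\Lambda\ln(1-\zeta^2)\le\frac{\Lambda\zeta^2}{\sqrt{1-\zeta^2}}\le\frac{\sqrt2}4.\tag{3}$$
Passing to a subsequence, we have two cases.

*Case 1: $\Lambda$ is bounded.* Then $t=O(L)$ and $\Lambda=\Omega(1/L)$. Row $i$ is positive with probability $(1-\zeta_i)/2$. Put $C_i=-\frac12\ln(1-\zeta_i^2)$. Jensen's inequality, over the patterns with exactly $\lfloor t/2\rfloor+1$ positive rows, gives
$$\ln(1/\pi)\le(1+2/t)\sum_iC_i+O(\ln L).$$
The number of nonzero counters in a row has mean at least $b(1-\zeta)=\Omega(N)$. By the bounded-differences inequality, it is within $N^{3/4}$ of its mean except with probability $e^{-\Omega(\sqrt N)}$. It is always at least 1, so $C_i$ exceeds $-\frac12\ln(1-\zeta^2)$ by at most $O(\ln N)$ even in the exceptional case. The positive part of this excess therefore has expectation $o(1)$.

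Also $-\ln(1-\zeta^2)=O(\ln L)$. By Markov's inequality and (3), w.h.p.
$$\ln(1/\pi)\le(5.5\sqrt2/8+o(1))L<0.98L.$$

*Case 2: $\Lambda\to\infty$.* Let $Z$ count the rows in which a given absent item meets a zero counter. Unconditionally, $Z$ is binomial with mean at most $t\zeta=o(t)$. So for all but an $o(1)$ fraction of tables, with conditional probability at least $1/2$, we have $Z=o(t)$ and $Z\le t\zeta+o(\sqrt{tL})$.

The item is estimated wrongly if the other $t-Z$ signs, which are independent and fair, sum to more than $Z$. By the moderate-deviation estimate for the binomial distribution, this has probability at least $\exp(-t\zeta^2/2-o(L))$. Since $t\zeta^2/2\le t/(8\Lambda)<0.7L$, the claim follows. □

### 4.2. When the top $k$ items fill the table

We now assume regime (B) and fully random hashing. Put $\rho=2L/M$. Then $\rho\to0$, $\rho k=\Theta(1)$ and
$$\varepsilon^*=(1+o(1))\tfrac12\sqrt\rho\,e^{\rho k/2}.$$
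Fix $0<\eta\le1/10$. The main table is $y=\Phi x$, of any shape with $tb=M$ and $t/(L+\ln^2M)\to\infty$. It will find the *names* of the large items, while an auxiliary table finds their *values*.

Hash the items by a random function $g$ into $U=M^{13}$ classes. Let $x'\in\mathbb R^U$ hold the sums over the classes, taken with independent random signs. The auxiliary table is a Count Sketch of $x'$ with $O(\ln M)$ rows of width $\lceil M/\sqrt{L\ln M}\rceil$, so it has $o(M)$ counters. Step 1 of Section 3.2, applied to it, yields $c\in\mathbb R^U$ and $\hat\sigma$.

To lighten the notation, we absorb the signs, once drawn, into $x$. They are known to the decoder, and this does not change the distribution of the main table's hash functions. Assume for now that $\sigma>0$. Let $H$ consist of the top $k$ items and all items with $|x_q|>\sigma/M^3$.

**Lemma 6.** *W.h.p., $g$ is injective on $H$, $\hat\sigma=(1+o(1))\sigma$, and for some $\gamma=o(\sigma\sqrt\rho)$ we have $|c_{g(q)}-x_q|\le\gamma$ for $q\in H$ and $|c_l|\le\gamma$ for $l\notin g(H)$.*

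**Proof.** Since $|H|\le2M^6$, injectivity holds w.h.p. Let $x''$ be the contribution to $x'$ of the items outside $H$. Then $\mathbf E\sum_l(x''_l)^4\le4\sigma^4/M^6$, so $\|x''\|_\infty\le\sigma/M$ w.h.p.

By Chebyshev's inequality, $\|x''\|$ is within $o(\sigma)$ of the norm of $x$ outside $H$. By Markov's inequality, the part of $x''$ on $g(H)$ has norm $o(\sigma)$. Any $k$ entries of $x''$ also have norm $o(\sigma)$. Hence $\|x'_{-k}\|=(1+o(1))\sigma$. Now apply Lemma 1, noting that the width is $\omega(1/\rho)$. □

Condition on these conclusions, and number the classes so that $|c_1|\ge|c_2|\ge\cdots$. Put $\rho'=(1+6\eta)\rho$ and $d=k+\lceil\rho^{-1}\ln(4/\eta)\rceil$, and define
$$v_j=(1+\eta)\hat\sigma^2+\sum_{l\le k}c_l^2-\sum_{l\le j}c_l^2\qquad(0\le j\le d).$$
Let $n$ minimize $v_je^{\rho'j}$. The decoder will name one item in each of the classes $1,\ldots,n$.

Since $\rho d=O(1)$, we can fix a constant $C$ with $\ln(1+Cu)\ge2u$ on $[0,\rho d]$. For $l\in F\subseteq[n]$, suppressing the dependence on $F$, put
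$$V_l=(1+\eta)\Big(v_n+\sum_{j\in F,\,j\ge l}c_j^2\Big),\qquad\theta_l=\min\Big(\frac{c_l^2}{V_l},\,C\rho\Big),\qquad\lambda_l=\operatorname{sign}(c_l)\,b\sqrt{\theta_l/V_l},$$
and let $\Theta_F=\sum_{l\in F}\theta_l$.

We use Catoni's function $\psi(u)=\operatorname{sign}(u)\ln(1+|u|+u^2/2)$. It is odd and increasing, and for $0\le s\le1$,
$$1-\tfrac12u^2\le\psi'(u)\le1,\qquad e^{\psi(u)}\le1+u+\tfrac12u^2,\qquad e^{-s\psi(u)}\le1-s\psi(u)+s^2u^2.\tag{4}$$
The last inequality follows from the exponential series and $e^{|\psi(u)|}-1-|\psi(u)|\le u^2$.

A *naming* is a tuple $(q_1,\ldots,q_n)$ with $g(q_l)=l$. It *passes* a nonempty set $F\subseteq[n]$ if there are values $\xi_l\in\{c_l+i\hat\sigma/M^3:i\in\mathbb Z,\ |i|\le M^3\}$, for $l\in F$, such that the tables
$$r^l=y-\sum_{j\in[n]\setminus F}c_j\Phi_{q_j}-\sum_{j\in F,\,j<l}\xi_j\Phi_{q_j}$$
and the scores $W_l=\sum_i\psi(\lambda_lr^l_i[q_l])$ satisfy
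$$\|r^l\|^2\le tV_l\ \text{ for all }l\in F,\qquad\sum_{l\in F}W_l\ge(1-\eta)M\Theta_F.\tag{5}$$

The decoder searches for a naming that passes every nonempty $F$. It outputs $c_{g(q)}$ for each named item $q$. For every other item it outputs $c_{g(q)}$ clipped at $|c_{n+1}|/2$.

**Lemma 7.** *For large $m$, the following hold.*

1. *$v_n=\Theta(\sigma^2)$ and $|c_{n+1}|/2\le(1+O(\eta))\varepsilon^*\sigma$.*
2. *Each class $l\le n$ contains an item $q_l^*\in H$ with $x_{q_l^*}=(1+o(1))c_l$, and $\|x-\sum_{l\le n}c_le_{q_l^*}\|^2\le v_n$.*
3. *$\Theta_F\ge(1+4\eta)\rho|F|$ for every $F\subseteq[n]$.*

**Proof.** The sorted magnitudes of $c$ and $x$ differ termwise by $o(\sigma\sqrt\rho)$, and $d=O(1/\rho)$. So, uniformly in $j\le d$,
$$v_j=(1+o(1))(\|x_{-j}\|^2+\eta\sigma^2).$$
In particular $v_de^{\rho'd}>v_ke^{\rho'k}$, and so $n<d$. Minimality gives $v_n\le v_ke^{\rho'k}$ and $c_{n+1}^2=v_n-v_{n+1}\le\rho'v_n$. This proves the first claim.

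Minimality also gives, for $F\subseteq[n]$,
$$v_n+\sum_{l\in F}c_l^2\ge v_{n-|F|}\ge e^{\rho'|F|}v_n.\tag{6}$$
Thus $c_l^2\ge\rho'v_n\gg\gamma^2$ for $l\le n$, which provides $q_l^*$. The norm bound follows from (1), applied to the estimate that equals $c_{g(q)}$ on $H$ and zero elsewhere.

For the third claim, list the $c_l^2$, $l\in F$, as $p_1\le\cdots\le p_f$, and put $P_j=v_n+p_1+\cdots+p_j$. Then
$$(1+\eta)\Theta_F\ge\sum_j\min(p_j/P_j,\,C\rho).$$
Let $j_0$ be the first index with $p_j/P_j>C\rho$, or $f+1$ if there is none. For $j<j_0$, the $j$th term is at least $(1-C\rho)\ln(P_j/P_{j-1})$. By (6), these terms sum to at least $(1-o(1))\rho'(j_0-1)$.

For $j\ge j_0$, we have $P_j\le p_j\big(1/(C\rho)+j-j_0\big)$. These $f'=f-j_0+1$ terms therefore sum to at least $\ln(1+C\rho f')\ge2\rho f'\ge\rho'f'$. Finally, $(1+6\eta)/(1+\eta)>1+4\eta$. □

**Lemma 8.** *W.h.p., $(q_1^*,\ldots,q_n^*)$ passes every nonempty $F$, and no other naming does.*

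**Proof.** We twice replace $r^l$ by a table that differs from it by the sketch of a vector of $\ell_1$ norm $O(n\sigma/M^3)$. We have $n=O(M/L)$ and $|\lambda_l|=O(b/\sigma)$. So such a replacement changes $\sum_lW_l$ by $o(1)$, and weakens the energy bounds in (5) by a factor $1+o(M^{-2})$. We call it *negligible*.

*Wrong namings fail.* Let $F$ be the set of places where a naming is wrong, let $f=|F|$, and fix the $\xi_l$. The wrong items lie outside $H$, so removing their contributions from $y$ is negligible. After this removal, $r^l$ does not depend on the columns $\Phi_{q_j}$ with $j\in F$, $j\ge l$.

Condition on all columns except the wrong ones, and reveal those in increasing order of $l$. By (4),
$$\mathbf E[e^{W_l}\mid\text{past}]\le\exp\big(\lambda_l^2\|r^l\|^2/(2b)\big).$$
When the energy bound holds, the exponent is at most $(1+o(M^{-2}))M\theta_l/2$. Multiply these bounds, each with the indicator of its energy condition, and apply Markov's inequality. Condition (5) holds with probability at most
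$$2\exp\big(-(1-2\eta)M\Theta_F/2\big)\le2m^{-(1+\eta)f}.$$
The wrong items determine $F$, so there are at most $(m(2M^3+1))^f=m^{(1+o(1))f}$ choices of items and values. The sum over $f\ge1$ is $o(1)$.

*The true naming meets the energy bounds.* Let $T=\{q_1^*,\ldots,q_n^*\}$. We claim that w.h.p.
$$\|\Phi z\|^2\le(1+o(1))\,t\|z\|^2\quad\text{for all $z$ that agree with $x$ outside $T$.}\tag{7}$$
Let $z_0$ be the part of $x$ outside $T$. The variable $\|\Phi z_0\|^2$ has mean $t\|z_0\|^2$ and relative variance at most $2/M$. The cross terms are controlled by
$$\mathbf E\sum_{q\in T}\langle\Phi_q,\Phi z_0\rangle^2=(n/M)\,t^2\|z_0\|^2.$$

The Gram matrix of the columns in $T$ is a sum of $t$ independent positive semidefinite matrices of mean $I$. The norm of each is the largest number of items of $T$ in one counter of its row. W.h.p. all these numbers are at most $B=6n/b+3\log_2M$, so we may replace any larger summand by zero. For independent positive semidefinite $n\times n$ summands of norm at most $B$ and total mean at most $tI$, the matrix Chernoff bound [17] says that the norm of the sum exceeds $(1+\delta)t$ with probability at most $ne^{-\delta^2t/(3B)}$, for $0<\delta\le1$. Since $t/B=\omega(\ln M)$, this proves (7).

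Choose each $\xi_l$ within $\hat\sigma/M^3$ of $x_{q_l^*}$. Lemma 7 and (7) then give all the energy bounds in (5).

*The true naming meets the score bounds.* Fix $F$. Replacing each $\xi_j$ by $x_{q_j^*}$ is negligible. After this replacement, $r^l=\tilde r^l+x_{q_l^*}\Phi_{q_l^*}$, where $\tilde r^l$ does not depend on the columns $\Phi_{q_j^*}$ with $j\in F$, $j\le l$. On the event (7), we also have $\|\tilde r^l\|^2\le tV_l$.

Condition on the columns outside $F$, and reveal those of $F$ in *decreasing* order of $l$. Given a past with $\|\tilde r^l\|^2\le tV_l$, the variables $N_i=\lambda_l\tilde r^l_i[q_l^*]$ are independent and symmetric, with $\sum_i\mathbf EN_i^2\le M\theta_l$.

Put $\beta=(1-\eta/4)b\theta_l$. Then $\beta\le\lambda_lx_{q_l^*}$, so $W_l\ge\sum_i\psi(\beta+N_i)$. Also $b\theta_l\le2CL/t=o(1)$. Symmetry and the bound on $\psi'$ give
$$\mathbf E\psi(\beta+N_i)=\tfrac12\mathbf E[\psi(N_i+\beta)-\psi(N_i-\beta)]\ge\beta(1-\beta^2-\mathbf EN_i^2).$$
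These means sum to at least $(1-\eta/2)M\theta_l$, while $\sum_i\mathbf E(\beta+N_i)^2\le2M\theta_l$. By (4),
$$\mathbf E[e^{-sW_l}\mid\text{past}]\le\exp\big((-s(1-\eta/2)+2s^2)M\theta_l\big).$$
Take $s=\eta/8$ and multiply as before. The probability that (7) holds but the score bound fails is at most
$$2e^{-\eta^2M\Theta_F/32}\le2m^{-\eta^2|F|/16}.$$
There are at most $n^f=m^{o(f)}$ sets of size $f$, so a union bound completes the proof. □

With the true naming, a named item has error at most $\gamma$. An unnamed item of $H$ has $|c_{g(q)}|\le|c_{n+1}|$, so its error is at most $|c_{n+1}|/2+\gamma$. Any other item has error at most $|c_{n+1}|/2+\sigma/M^3$. All errors are therefore at most $(1+O(\eta))\varepsilon^*\sigma$.

If $\sigma=0$, then w.h.p. $c$ is exact and $\hat\sigma=0$. The decoder then replaces $\hat\sigma$ by a positive number so small that $n$ equals the number of nonzero entries. Inequality (6) and the arguments after it hold with this number in place of $\sigma$, and the output is exact.

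**Lemma 9.** *In regime (B), put $\rho_1=(1-\eta)\rho$. A linear sketch with $\varepsilon\le\frac{1-\eta}2\sqrt{\rho_1}\,e^{\rho_1k/2}$ has success probability $o(1)$ on some input.*

**Proof.** We return to the notation of (2). Let $a_l=\sqrt{\rho_1}\,e^{-\rho_1l/2}$, so that $\sum_{l>j}a_l^2\le e^{-\rho_1j}$. Let $f=\lceil\rho^{-3/4}\rceil$ and $N=\lceil\rho^{-5/4}\rceil$, and take
$$x=\rho w+\sum_{l\le N}a_le_{J_l},\qquad Y=\sqrt m\,\Phi x,\qquad\mathbf J=(J_1,\ldots,J_f).$$
W.h.p. the $N$ spikes are distinct and $\sigma\le(1+o(1))e^{-\rho_1k/2}$. The first $f$ spikes have height $(1-o(1))\sqrt{\rho_1}$. So if the decoder succeeds, the items with $\hat x_q>\sqrt{\rho_1}/2$ are all spikes and include $J_1,\ldots,J_f$. This gives a list of at most $N^f$ candidates for $\mathbf J$.

*The mutual information is small.* Consider the infinite sum $Y_s=sG+\sum_{l\ge1}a_l\beta_{J_l}$, and let $I(s)=I(\mathbf J;Y_s)$. By data processing, $I(s)$ is nonincreasing. Subtracting the first $if$ spikes from $Y_s$ and rescaling gives a copy of $Y_{se^{\rho_1if/2}}$.

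Take $s=\rho e^{-\rho_1jf/2}$, and apply the chain rule to the first $j$ blocks of $f$ spikes. By (2) and the capacity of the Gaussian channel,
$$j\,I(\rho)\le I(J_1,\ldots,J_{jf};Y_s)\le\frac M2\ln\big(1+\rho^{-2}e^{\rho_1jf}\big).$$
Letting $j\to\infty$ gives $I(\rho)\le M\rho_1f/2=(1-\eta)Lf$.

Observing $Y$ is equivalent to observing $Y_\rho$ together with the spikes beyond the $N$th. Revealing those spikes raises the information about $\mathbf J$ by at most what $Y_\rho$ says about them given all the other spikes. By the capacity bound, this is at most $Me^{-\rho_1N}/(2\rho^2)=o(L)$. Hence
$$I(\mathbf J;Y)\le(1-\eta+o(1))Lf.$$

*The information density is concentrated.* Let $p$ be the density of $Y$, and let $Y'$ result from resampling one $J_l$. The difference $Y-Y'$ takes at most $m^2$ values. For each fixed value $\Delta$,
$$\Pr[p(Y')<e^{-T}p(Y'+\Delta)]\le e^{-T}.$$
By symmetry, $\Pr[|\ln p(Y)-\ln p(Y')|>T]\le2m^2e^{-T}$, so this difference has second moment $O(L^2)$.

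The gradient of $\ln p(Y)$ with respect to $G$ is $-\mathbf E[G|Y]$, whose mean squared norm is at most $M$. The Efron–Stein and Gaussian Poincaré inequalities therefore give
$$\mathbf{Var}\ln p(Y)=O(NL^2+M)=o(L^2f^2).$$
The same bound holds for $\ln p(Y|\mathbf J)$, which has the same form with the first $f$ spikes omitted.

Lemma 4 with $T=(1-\eta/2)Lf$ now bounds the success probability by $o(1)+N^fm^{-\eta f/2}=o(1)$. □

Rescaling $\eta$, we obtain the counterpart of Theorem 1.

**Theorem 3.** *Fix $\eta>0$ and assume regime (B). A fully random Count Sketch with $tb=M$ and $t/(L+\ln^2M)\to\infty$, together with $o(M)$ auxiliary counters and exhaustive decoding, solves AllCounts$(k,(1+\eta)\varepsilon^*)$ w.h.p. Every linear sketch with $M$ counters fails AllCounts$(k,(1-\eta)\varepsilon^*)$ on some real vector with probability $1-o(1)$.*

Solving $\varepsilon^*=\varepsilon$ for $M$ gives Table 1. There $W$ is the inverse of $u\mapsto ue^u$, and $\alpha$ and $c>0$ are constants.

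**Table 1.** Counters needed for AllCounts, up to a factor $1+o(1)$.

| Parameters | Median (lower bound) | Best linear sketch |
|---|---|---|
| $k+1\ll\varepsilon^{-2}=m^{o(1)}$ | $5.5\,\varepsilon^{-2}\ln m$ | $\frac12\,\varepsilon^{-2}\ln m$ |
| $k\ll\varepsilon^{-2}=m^\alpha$, $0<\alpha<1$ | $5.5\,\varepsilon^{-2}\ln m$ | $\frac12(1+\sqrt\alpha)^2\,\varepsilon^{-2}\ln m$ |
| $\varepsilon=1/\sqrt k$, $1\ll k=m^{o(1)}$ | $11\,k\ln m$ | $\frac2{W(4)}\,k\ln m\approx1.664\,k\ln m$ |
| $\varepsilon=c/\sqrt k$, $1\ll k=m^{o(1)}$ | $5.5(1+c^{-2})\,k\ln m$ | $\frac2{W(4c^2)}\,k\ln m$ |

## 5. Conclusions

In the regimes treated here, hashing with random signs loses nothing to first order against arbitrary real matrices. A Count Sketch becomes optimal once its shape and its reading rule are chosen well. By linearity, the same holds for estimating the changes between two streams.

Our bounds count counters rather than bits, and their $o(1)$ terms decay slowly. The lower bounds concern linear sketches of real vectors, so they do not constrain nonlinear insertion-only algorithms such as BPTree [2].

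We have not determined the constant when $M=\Theta(k\ln m)$ and $k$ is a fixed power of $m$. There the effects behind Lemmas 5 and 9 occur together. We also do not know whether the threshold of regime (B) can be reached in polynomial time.

## References

[1] A. Aamand, J.Y. Chen, H.L. Nguyen, S. Silwal, A. Vakilian, Improved frequency estimation algorithms with and without predictions, in: Proc. NeurIPS, 2023.

[2] V. Braverman, S.R. Chestnut, N. Ivkin, J. Nelson, Z. Wang, D.P. Woodruff, BPTree: an $\ell_2$ heavy hitters algorithm using constant memory, in: Proc. PODS, 2017.

[3] C. Butucea, M. Ndaoud, N.A. Stepanova, A.B. Tsybakov, Variable selection with Hamming loss, Ann. Statist. 46 (2018).

[4] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincaré Probab. Statist. 48 (2012).

[5] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci. 312 (2004) 3–15.

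[6] G. Cormode, S. Muthukrishnan, Combinatorial algorithms for compressed sensing, in: Proc. SIROCCO, 2006.

[7] K. Do Ba, P. Indyk, E. Price, D.P. Woodruff, Lower bounds for sparse recovery, in: Proc. SODA, 2010.

[8] D.-J. Feng, H. Hu, Dimension theory of iterated function systems, Comm. Pure Appl. Math. 62 (2009).

[9] Y. Jin, Y.-H. Kim, B.D. Rao, Limits on support recovery of sparse signals via multiple-access communication techniques, IEEE Trans. Inform. Theory 57 (2011).

[10] A. Joseph, A.R. Barron, Fast sparse superposition codes have near exponential error probability for $R<C$, IEEE Trans. Inform. Theory 60 (2014).

[11] K.G. Larsen, R. Pagh, J. Tětek, CountSketches, feature hashing and the median of three, in: Proc. ICML, 2021.

[12] G.T. Minton, E. Price, Improved concentration bounds for Count-Sketch, in: Proc. SODA, 2014.

[13] E. Price, D.P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, in: Proc. FOCS, 2011.

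[14] J. Scarlett, V. Cevher, Limits on support recovery with probabilistic models: an information-theoretic framework, IEEE Trans. Inform. Theory 63 (2017).

[15] M. Thorup, Y. Zhang, Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation, SIAM J. Comput. 41 (2012).

[16] D. Ting, Count-Min: optimal estimation and tight error bounds using empirical error distributions, in: Proc. KDD, 2018.

[17] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[18] S. Verdú, T.S. Han, A general formula for channel capacity, IEEE Trans. Inform. Theory 40 (1994).
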